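# Prescribing the Joint Reliability Distributions of Truncated Max-Log-MAP Detectors on Binary ISI Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Kavčić found the exact joint distribution of the metric differences of the $m$-truncated max-log-map (MLM) detector. These differences are the symbol reliabilities, up to sign and scale. We determine how much structure their distributions have in common across channels. Inputs are independent and uniform, and a finite-memory intersymbol interference (ISI) channel is built for each target.

- i) Every distribution on $\mathbb R^n$ can be approximated, for all large $m$, using independent Gaussian noise samples of unequal variances.
- ii) With weak white noise, and a suitable choice of $m$ and of the boundary symbols, every stationary process can be approximated on any finite time interval. In particular, the symbol error probability can be arbitrarily close to $1$, and it need not decrease with the signal-to-noise ratio (SNR).
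- iii) With white noise, any boundary symbols and all large $m$, the high-SNR law of $n$ error indicators, conditioned on three further errors, can be any distribution with rational probabilities.

By contrast, an untruncated detector with a stationary error process always has error probability below $0.773$. The channels in i)–iii) have very long memory.

## I. Introduction

The MLM detector [2] is a simplification of the BCJR algorithm [3]. It attaches a reliability to each decision of the minimum-distance sequence detector [4]. Early analyses treated one time instant at a time, and gave exact error probabilities for small convolutional codes [5] or approximate reliability densities [6]. Lim and Kavčić [1] obtained the joint distribution at any $n$ instants, for a sliding-window detector on any binary ISI channel with any Gaussian noise covariance. Their answer is an expectation over the inputs and a Gaussian vector of length $2mn$. Their numerical examples are well behaved. For instance, the error probability falls as the SNR rises, which they regard as expected.

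One might hope to improve on [1] by a parametric approximation, a reduction to low-order marginals, or an inequality valid for all channels. In this paper we show that, in the generality of [1], no such structure survives passage to limits. Up to scale, the distributions given by their formula are dense among all distributions. With white noise and a free choice of boundary symbols, they are dense among all stationary ones. We also prove an entropy bound showing that the second statement is an effect of truncation.

The main tool is a channel with prescribed low-energy error patterns. This reverses the usual problem of listing the error events of a given channel [7]. The closest results we know concern spin models that simulate arbitrary energy functions [8], including translation-invariant models that encode a Turing machine [9]. We borrow from them the idea of auxiliary sites held in place by large penalties. Their constructions do not apply here, because our energy must be a positive Toeplitz quadratic form, and the random input decides which sign of error is possible at each site. Our Lemma 1 resembles a theorem of Draisma, Kahle and Wiersig [10] on the shortest polynomials vanishing on a general linear space, but it concerns a different zero set and has a different proof. The entropy bound adapts Voronoi's parity argument for lattices [11, Ch. 21].

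**Notation:** Convolution is written $*$, the unit impulse $\delta$, and the Euclidean norm $|x|$. The *weight* of a sequence is its number of nonzero entries. A *pattern* is a finitely supported sequence with entries in $\{0,\pm1\}$. The standard normal distribution function is $\Phi$. Two random vectors are *$\varepsilon$-close* if they can be coupled so that, with probability at least $1-\varepsilon$, all their coordinates differ by at most $\varepsilon$.

## II. The Truncated MLM Detector

The inputs $A_t$ are independent and uniform on $\{-1,1\}$. A nonzero channel $h=(h_0,\dots,h_\ell)$ produces $Z=h*A-W$, where $W$ is zero-mean Gaussian noise independent of $A$. As in [1], we put $\sigma^2=\sup_t\mathbb E\{W_t^2\}$, and the SNR is $|h|^2/\sigma^2$.

At time $t$, the detector considers candidates $a$ that are free on the window $[t-m,t+m]$. On the $\ell$ positions at either side, they equal a fixed *boundary word* $b$. The detector picks the candidate whose output is nearest to $Z_{t-m},\dots,Z_{t+m+\ell}$, and reports its center symbol. The default boundary word in [1] is all ones, but any word is permitted there. We allow the two sides to differ. Padding $h$ with $\ell$ zero taps reduces this to a single word used on both sides.

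Call a pattern $e$ *compatible* if $e_s\in\{0,A_s\}$ for all $s$. Candidates correspond to compatible patterns $e=(A-a)/2$ supported in the window. Let $f_t$ equal $b-A$ on the $2\ell$ boundary positions and zero elsewhere. Expanding the squared distance shows that the detector maximizes

$$J_t(e)=J(e)+\langle h*f_t,\,h*e\rangle,\qquad J(e)=\langle W,h*e\rangle-|h*e|^2. \tag{1}$$

Define

$$X_t=\max_{e_t\ne0}J_t(e),\qquad Y_t=\max_{e_t=0}J_t(e),\qquad D_t=X_t-Y_t. \tag{2}$$

The decision is wrong when $D_t>0$ and right when $D_t<0$. By [1, Proposition 1], its reliability is $2|D_t|/\sigma^2$. The main theorem of [1] is a formula for the law of $(D_{t_1},\dots,D_{t_n})$, and this is the law we prescribe. We do not prescribe the common factor $2/\sigma^2$.

Multiplying $h$ and $W$ by $\sqrt\theta$ multiplies $D_t$ by $\theta$ and leaves the SNR unchanged.

## III. Key Construction and Main Results

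We first state the construction, then three realization theorems, and finally the bound for untruncated detectors. Proofs are in Section IV.

### A. Key construction

A *core* consists of a given finite set $T\subset\mathbb Z$ and $K\ge3$ further sites called *anchors*. The positions of the anchors are chosen by the construction. Let $k=|T|+K$. A *core word* assigns a value in $\{0,\pm1\}$ to each core site.

**Proposition 1.** For all integers $k$ and $c\ge 0$ there is $w_0>10(c+1)$ such that the following holds for every even $w\ge w_0$. Let $p_1,\dots,p_M$ be core words, where $M$ is arbitrary and repetitions are allowed. Let $c_1,\dots,c_M$ be even integers with $|c_j|\le c$, and let $\eta>0$.

Then there are a channel $h$ of even memory $\ell$, positions for the anchors, and disjoint *tails* $S_1,\dots,S_M$ outside the core, with the following properties. Let $P_j$ equal $p_j$ on the core, $1$ on $S_j$, and $0$ elsewhere. Then $P_j$ has weight $w+c_j$, and:

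- i) $|h*e|\ge|e|$ for every finitely supported real $e$. Also $|h|^2\ge1/\eta$, and $h$ differs from a unit tap at position $\ell/2$ by at most $\eta$ in each coefficient.
- ii) $|h*P_j|^2$ is within $\eta$ of $w+c_j$.
- iii) Every nonzero pattern has $|h*e|^2\ge0.9w$.
- iv) Every pattern that is nonzero at three or more anchors, other than the $\pm P_j$, has $|h*e|^2\ge w+c+1$.
- v) Each $S_j$ contains two sites whose distance $d_j$ occurs for no other pair of sites lying in a common $P_i$.

We call $c_j$ the *cost* of $\pm P_j$. The tails keep sums and translates of the $P_j$ from competing. A given tail is rarely compatible with the input. However, $w_0$ does not depend on $M$, so each word can be repeated until one of its tails is compatible with high probability.

### B. Realizable distributions: Main results

**Theorem 1.** Let $t_1,\dots,t_n$ be distinct instants, $\mu$ a probability distribution on $\mathbb R^n$, and $\varepsilon>0$. There are a channel, a noise process with SNR at least $1/\varepsilon$, and an integer $m_0$ with the following property. For every $m\ge m_0$ and every boundary word, $(D_{t_1},\dots,D_{t_n})$ is $\varepsilon$-close to $\mu$. The noise samples are independent and Gaussian, with variance $\sigma^2$ at finitely many instants and variance $0$ at the others.

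**Remark 1.** The zero variances can be replaced by positive ones with a small sum of standard deviations. Indeed, adding noise $W'$ changes $D_t$ by at most $2\|h\|_1\|W'\|_1$.

The next result uses white noise. The boundary word now becomes part of the construction.

**Theorem 2.** Let $F:\{-1,1\}^{2\kappa+1}\to\mathbb R$ be any function, and let $\varepsilon>0$. There are a channel $h$, a truncation length $m$, a boundary word and $\sigma_0>0$ such that, for i.i.d. Gaussian noise with $\sigma\le\sigma_0$ and for every $t$,

$$\Pr\{|D_t-F(A_{t-\kappa},\dots,A_{t+\kappa})|>\varepsilon\}\le\varepsilon.$$

The first $\varepsilon m$ taps carry all but a fraction $\varepsilon$ of $|h|^2$. The remaining energy is an echo whose delay exceeds the window length.

**Corollary 1.** Let $(V_t)$ be any stationary real process, $n\ge1$ and $\varepsilon>0$. For some channel, truncation length and boundary word, and for all sufficiently weak i.i.d. Gaussian noise, $(D_1,\dots,D_n)$ is $\varepsilon$-close to $(V_1,\dots,V_n)$.

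Under i.i.d. noise, $(D_t)$ is itself stationary. Corollary 1 therefore identifies the closure of the realizable process laws exactly.

The third result covers the standard setting of white noise, all-ones boundary and long windows. It concerns conditioning on other errors, as studied numerically in [1, Section V-E].

**Theorem 3.** Let $t_1,\dots,t_n$ be distinct instants, and let $\mu$ be a distribution on $\{0,1\}^n$ with rational probabilities. There are a channel, three further instants and an integer $m_0$ with the following property. Fix any $m\ge m_0$ and any boundary word, and let the noise be i.i.d. Gaussian. Conditioned on errors at the three further instants, the law of the error indicators at $t_1,\dots,t_n$ tends to $\mu$ as $\sigma\to0$.

### C. A bound for untruncated detectors

Call a random sequence $B\in\{-1,1\}^{\mathbb Z}$ an *untruncated decision* if, almost surely, no change of finitely many of its symbols decreases the squared distance between $h*B$ and $Z$. Such a change affects finitely many terms, so this is well defined.

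**Theorem 4.** Let the noise be independent of the input, but otherwise arbitrary, and let $B$ be an untruncated decision. For every finite interval $I$ and every $S\subseteq I$,

$$\Pr\{\text{the set of errors in } I \text{ equals } S\}\le9^{\ell}\,2^{-|S|}. \tag{3}$$

If the error process is stationary with error probability $p$, its entropy rate is at least $p$ bits, and $p<0.773$.

## IV. Proofs of the Theorems and Some Comments

### A. Proof of Proposition 1

We build the channel on a lattice $\mathbb Z^d$ and then project it to $\mathbb Z$. In this subsection, $o(\cdot)$ and $O(\cdot)$ refer to $w\to\infty$ with $k$ and $c$ fixed, unless stated otherwise. They are uniform in all other data, including $M$.

Place $T$ along the first coordinate axis. Let every anchor and every tail site be a separate new basis vector, with $|S_j|$ chosen so that $P_j$ has weight $w+c_j$. Thus $|S_j|=w+O(1)$.

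A *pairing* $\pi$ chooses, for every $j$, a perfect matching of the support of $P_j$ in which no two core sites are matched. Each pairing has $r=\sum_j(w+c_j)/2$ pairs. Write each pair as $(y,z)$, with $y$ a tail site.

The $r$ vectors $y-z$ are linearly independent, since each has a tail coordinate that occurs in no other. Let $\mathcal L_\pi$ be the lattice they generate. Let $\chi_\pi:\mathcal L_\pi\to\{-1,1\}$ be the homomorphism with $\chi_\pi(y-z)=-P_j(z)$ for each pair of $P_j$.

Call a finitely supported function $e$ on $\mathbb Z^d$ *balanced* if

$$\sum_{v\in\mathcal L_\pi}\chi_\pi(v)\,e(u+v)=0\qquad\text{for all }\pi\text{ and all }u. \tag{4}$$

Each $P_j$ is balanced, because the two sites of each pair cancel in (4).

**Lemma 1.** For large $w$, every nonzero balanced function has weight at least $0.9w$. A balanced pattern of weight at most $w+c$ that is nonzero at three anchors equals some $\pm P_j$.

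*Proof:* Choose $\pi$ uniformly at random, and put $C(v)=\mathbb E\{\chi_\pi(v)\mathbb 1[v\in\mathcal L_\pi]\}$. Then $C(0)=1$, and averaging (4) gives

$$\sum_vC(v)\,e(u+v)=0\qquad\text{for all }u. \tag{5}$$

Call $v$ a *step* if it is a nonzero integer multiple of $y-z$, where $y\in S_j$ and $z$ is another site of the same $P_j$. We claim that, for $v\ne0$,

$$|C(v)|\le\frac{1+o(1)}{w}\ \text{ if }v\text{ is a step},\qquad |C(v)|=o(1/w)\ \text{ otherwise}. \tag{6}$$

Suppose some pairs have been revealed, and $n'$ sites of $S_j$ remain unpaired. By symmetry, one of these has any specified partner with conditional probability at most $1/(n'-1)$.

Let $\nu$ be the number of nonzero tail coordinates of $v$. If $v\in\mathcal L_\pi$, then every tail site $y$ with $v_y\ne0$ is paired either with a core site or with a tail site $y'$ satisfying $v_{y'}=-v_y$. We bound $\Pr\{v\in\mathcal L_\pi\}$ in four cases.

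- If $\nu=0$, the probability is zero.
- If $\nu=1$, then $v$ must be a step, and it determines the partner of $y$. The probability is at most $(1+o(1))/w$.
- If $\nu=2$, the two sites may be paired with each other. This requires $v$ to be a step and has probability at most $(1+o(1))/w$. Otherwise both are paired with core sites, which has probability $O(w^{-2})$.
- If $\nu\ge3$, select in each tail the sites at which $v$ has its more frequent nonzero sign in that tail. At least $\nu/2$ sites are selected. A selected site of $S_j$ has at most $k+\min(\nu,|S_j|)/2$ acceptable partners, none of them selected. Reveal the partners of selected sites in turn. When $\nu\le w^{1/3}$, two reveals give the bound $O(w^{-4/3})$. When $\nu>w^{1/3}$, each of the first $\lfloor w^{1/3}/2\rfloor$ reveals is acceptable with conditional probability at most $2/3$.

This proves (6). Applying (5) at a site where $|e|$ is largest gives the first assertion of the lemma.

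Now let $e$ be as in the second assertion. By (5) and (6), each site of its support differs by a step from at least $(1-o(1))w$ other sites of the support. Let $\alpha_1,\alpha_2,\alpha_3$ be anchors in the support. Since the weight is at most $w+c$, all but $o(w)$ sites $u$ of the support differ from all three anchors by steps.

We show that such a $u$ is a tail site. A step has one or two nonzero tail coordinates, so the same holds for $u$. If $u$ had two, its non-tail part would equal $\alpha_i$ for every $i$, which is impossible. Hence

$$u=\alpha_i+\lambda(y-z_i),\qquad i=1,2,3,$$

for a single tail site $y$, a single integer $\lambda\neq0$, and core sites $z_i$.

The equation $\alpha_1-\alpha_2=\lambda(z_1-z_2)$ forces either $\lambda=1$ and $z_1=\alpha_1$, or $\lambda=-1$ and $z_1=\alpha_2$. In the second case, the same equation for $\alpha_1-\alpha_3$ gives $z_1=\alpha_3$, a contradiction. So $u=y$.

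Sites of different tails do not differ by a step. Applying the step count to one tail site of the support, we find that all but $o(w)$ sites of the support lie in a single tail $S_j$.

By symmetry, $C(y-y')$ has a common value $\varrho=O(1/w)$ for distinct $y,y'\in S_j$. For every $y\in S_j$, equation (5) now reads

$$(1-\varrho)\,e(y)+\varrho\sum_{y'\in S_j}e(y')=o(1).$$

Since $e$ takes integer values, it is constant on $S_j$, and this constant is $\pm1$. Then $e\mp P_j$ is balanced and has weight $o(w)$. By the first assertion, it is zero. ∎

*The filter.* Fix $w$ so that Lemma 1 holds. For $v=\sum_{i=1}^rn_i(y_i-z_i)\in\mathcal L_\pi$, put

$$g_\pi(v)=N^{-r/2}\chi_\pi(v)\prod_{i=1}^r\max\{1-|n_i|/N,\,0\},$$

and put $g_\pi=0$ off $\mathcal L_\pi$. Define

$$h=\delta+\Lambda\sum_\pi g_\pi,\qquad \Lambda^2=2^r\max\{(w+c+1)^2,\,1/\eta\}.$$

The Fourier transform of $g_\pi$ is a positive multiple of a product of shifted Fejér kernels, so it is nonnegative. By Parseval's identity,

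$$|h*e|\ge|e|\qquad\text{and}\qquad|h*e|\ge\Lambda|g_\pi*e|\ \text{ for every }\pi. \tag{7}$$

Suppose a pattern $e$ of weight $\omega$ violates (4) at some $\pi$ and $u$. The left side of (4) is then a nonzero integer. Replacing $e$ by $g_\pi*e$ multiplies it by $\sum_v\chi_\pi(v)g_\pi(v)=N^{r/2}$. Also, $g_\pi*e$ has weight at most $\omega(2N)^r$. The Cauchy–Schwarz inequality gives $|g_\pi*e|^2\ge2^{-r}/\omega$. With (7), this yields

$$|h*e|^2\ge w+c+1\quad\text{for every unbalanced pattern of weight at most }w+c. \tag{8}$$

Taking $e=\delta$ also gives $|h|^2\ge1/\eta$.

Next, convolving $g_\pi$ with one pair of $P_j$ takes a first difference of one triangular factor. The result has at most $(3N)^r$ nonzero entries, each of size at most $N^{-r/2-1}$. Hence $|h*P_j-P_j|\to0$ as $N\to\infty$. Also $\|h-\delta\|_\infty\to0$. Fix $N$ so large that the two approximations in i) and ii) hold.

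*Projection to $\mathbb Z$.* Choose $\rho\ge1$ so that the core and the supports of $h$ and of all $P_j$ lie in $[-\rho,\rho]^d$. Let $\iota(v)=\sum_iv_iL^{i-1}$, with $L$ so large that $\iota$ is injective on the box of radius $2\rho(w+c+2)$. Transport the filter, the core and the tails by $\iota$. This leaves $T$ in place.

The transform of the projected filter is a restriction of the original transform, so it is at least $1$. Injectivity gives the rest of i), as well as ii) and v), once the symmetric filter is delayed to make it causal.

By i), properties iii) and iv) need checking only for patterns $e$ of weight at most $w+c$. Join two sites of $e$ if their difference lies in $\iota([-2\rho,2\rho]^d\cap\mathbb Z^d)$. Different components have disjoint outputs.

Lifting along a spanning tree shows that each component is a translate of the image of a pattern on $\mathbb Z^d$. By injectivity, this lift has the same output energy. All anchors in the support of $e$ lie in one component. We lift that component starting from an anchor and without translation, so that anchors lift to anchors.

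If some lift is unbalanced, (8) gives both iii) and iv). Otherwise each component has weight at least $0.9w$, so there is only one. Then i) gives iii), and Lemma 1 gives iv). ∎

### B. Removing the window edges

Split a pattern into *clusters* by cutting its support at every gap larger than $\ell$. Both $J$ and $J_t$ are additive over clusters. An *edge cluster* contains a site within distance $\ell$ of a boundary position. On all other clusters, $J_t=J$.

**Lemma 2.** Suppose $|h*e|^2\ge|e|^2/2$ for all $e$, and the noise seen by the window has norm at most $\Gamma'$. Then all maximizers in (2) have weight at most a constant $\omega_0$, which depends only on $h$ and $\Gamma'$.

*Proof:* Put $\Gamma''=\Gamma'+2\sqrt{2\ell}\,\|h\|_1$. By (1), $J_t(e)\le\Gamma''|h*e|-|h*e|^2$. Comparison with $0$, or with the single error at $t$, shows that a maximizer has $J_t(e)\ge-\Gamma''|h|-|h|^2$. This bounds $|h*e|$, and hence the weight. ∎

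The edge clusters of a maximizer therefore lie in the *edge zones*, the outermost $(\omega_0+1)\ell$ sites at each end of the window. Let $V$ be an interval containing all the tails and all sites within $(\omega_0+1)\ell$ of the core. Choose $m_0$ so that, for $m\ge m_0$, each window centered at a core site contains $V$ at distance more than $\ell$ from its edge zones.

**Lemma 3.** Let $\Gamma\ge4w$, and take the channel of Proposition 1 with $\eta\le1/(20k\Gamma w)$. Let $\Pi$ be a subset of the core containing all anchors. Suppose $W$ vanishes except for samples

$$\xi_s=W_{s+\ell/2},\qquad 4w\le|\xi_s|\le\Gamma,\qquad s\in\Pi.$$

For $s\in\Pi$, let $\tau_s=A_s$ if $\xi_sA_s>0$, and $\tau_s=0$ otherwise. Suppose $\tau$ is nonzero at three or more anchors.

Fix $t\in T\setminus\Pi$, and consider the compatible patterns $\pm P_j$ that agree with $\tau$ on $\Pi$. Let $c^0$ be the least cost of one that vanishes at $t$, and $c^1$ the least cost of one that does not. If both exist, then for all $m\ge m_0$ and all boundary words,

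$$|D_t-(c^0-c^1)|\le1/2.$$

*Proof:* Apply Lemma 2 with $\Gamma'=\Gamma\sqrt k$. Consider a non-edge cluster of a maximizer that does not contain $t$ and whose output misses the noise. It has $J<0$ and could be deleted. So maximizers are supported in $V$ and the edge zones.

These regions contribute additively, and the maximum over the edge zones cancels in $X_t-Y_t$. We may therefore maximize $J$ over compatible patterns supported in $V$.

By i), and because $\|e\|_1=|e|^2\le|h*e|^2$ for patterns,

$$\Big|\langle W,h*e\rangle-\sum_{s\in\Pi}\xi_se_s\Big|\le k\Gamma\eta\|e\|_1\le\frac{|h*e|^2}{20w}.$$

Put $G=\sum_s\xi_s\tau_s$. A compatible pattern falls into one of three cases.

- If it differs from $\tau$ on $\Pi$, then $J\le G-4w$.
- If it agrees with $\tau$ and equals $\pm P_j$, then ii) puts $J$ within $1/4$ of $G-w-c_j$.
- If it agrees with $\tau$ and is not of this form, then iv) gives $J\le G-w-c-3/4$.

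So the two maxima are within $1/4$ of $G-w-c^1$ and $G-w-c^0$. ∎

### C. Proof of Theorem 1

Let $T=\{t_1,\dots,t_n\}$, and let $U$ be a uniformly random subset of the $K$ anchors. Choose $\theta\le\varepsilon/2$, a large $K$, and a function $F=(F_t)_{t\in T}$ with even integer values, such that

- $\theta F(U)$ is $\varepsilon/4$-close to $\mu$, and
- $\Pr\{|U|<3\}\le\varepsilon/4$.

List all core words. A word with anchor values $\tau$ and values $x$ on $T$ receives the cost

$$-\sum_{t\in T:\;x_t\ne0}F_t(\operatorname{supp}\tau).$$

A word and its negative have the same cost. The costs determine $c$, and we fix $w$ accordingly.

Repeat the words so often that, with probability at least $1-\varepsilon/4$, every word has a copy on whose tail $A$ is identically $1$. This is possible because the tails are disjoint and have at most $w+c$ sites.

Let $\Pi$ be the set of anchors, and let the $\xi_s$ be independent $\mathcal N(0,\sigma^2)$ variables. Choose $\sigma$ and then $\Gamma$ so that all $|\xi_s|$ lie in $[4w,\Gamma]$ with probability at least $1-\varepsilon/4$. Take $\eta$ as in Lemma 3, and also at most $\varepsilon/\sigma^2$. The SNR is then at least $1/\varepsilon$.

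The set $U=\operatorname{supp}\tau$ of Lemma 3 is uniformly distributed. On the three good events above, every subset of $T$ is the support of an available choice of $x$. The cost is additive over $T$, so $c^0-c^1=F_t(U)$ for each $t\in T$.

Thus, with probability at least $1-3\varepsilon/4$, we have $|D_t-F_t(U)|\le1/2$ for all $t\in T$. Scaling by $\sqrt\theta$ finishes the proof. ∎

### D. Proof of Theorem 2

By shift invariance, take $t=0$. By scaling and rounding, it suffices to treat an $F$ with even integer values and to obtain $|D_0-F|\le1$ with probability at least $1-\varepsilon$.

*Step 1: a deterministic disturbance.* Let $T=\{-\kappa,\dots,\kappa\}$, and let $\Pi$ be the whole core except the site $0$. List the words $x$ that take values in $\{0,1\}$ on $\Pi$, equal $1$ at three or more anchors, and have arbitrary $x_0$. The cost is $0$ if $x_0=0$. Otherwise it is $-F(a)$, where $a_0=x_0$ and $a_s=2x_s-1$ for $s\ne0$.

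Apply Lemma 3 with $\xi_s=\Gamma=4w$. Call the channel $h^0$, its memory $\ell_0$, and this deterministic noise $W^*$. Here $\tau_s=(1+A_s)/2$, and no $-P_j$ agrees with $\tau$.

Take $K$ and the number of repetitions large. Then, on an input event of probability at least $1-\varepsilon/2$, we have $c^0=0$ and $c^1=-F(A_{-\kappa},\dots,A_\kappa)$. On this event the resulting metric difference $D_0^*$ is within $1/2$ of $F$, for every boundary word. Fix $m\ge\max\{m_0,(\ell_0+1)/\varepsilon\}$, and let $J_0^*$ denote the objective (1) of this system.

*Step 2: the boundary word supplies the disturbance.* Let $N$ be a new large parameter. Let $\beta$ consist of signs on $(-3N,-2N]$ and vanish elsewhere. Choose it so that $N^{-1}\sum_u\beta_u\beta_{u+i}\to0$ for each fixed $i\ne0$. Random signs have this property. Define

$$\gamma_i=\frac1N\sum_u\beta_uW^*_{i+u},\qquad h=h^0+\gamma,\qquad\ell=4N.$$

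The echo $\gamma$ is supported in $[2N-m,\,3N+m+\ell_0]$. It satisfies $\|\gamma\|_1\le\|W^*\|_1$ and $|\gamma|\le\|W^*\|_1/\sqrt N$. This gives the statement about tap energy.

Let $Q$ and $Q^0$ be the autocorrelations of $h$ and $h^0$. Then

$$|Q-Q^0|\le(2\|h^0\|_1+\|\gamma\|_1)\,|\gamma|\to0.$$

Let the boundary word equal $\beta$ on $(-3N,-2N]$. For now, let its other symbols be independent random signs. Fix a pattern $e$ in the window. We have $|h*e|^2\to|h^0*e|^2$, and the boundary term in (1) is

$$\sum_{s,u}e_s\,Q(s-u)\,(b_u-A_u),$$

where $u$ ranges over the boundary positions. It has three parts.

- The part coming from $Q^0$ is the boundary term of $J^*_0$.
- The part coming from $Q-Q^0$ and the random signs, in either $A$ or $b$, has mean zero and variance $O(|Q-Q^0|^2)$.
- The part coming from $\beta$ is $\langle h*\beta,h*e\rangle$. For large $N$, comparing supports reduces it to $\langle\gamma*\beta,h^0*e\rangle$.

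For each fixed $s$,

$$(\gamma*\beta)_s=\frac1N\sum_{u,u'}\beta_u\beta_{u'}W^*_{s+u-u'}\longrightarrow W^*_s.$$

So the third part tends to $\langle W^*,h^0*e\rangle$.

The window contains finitely many patterns. Hence, without noise, $\max_e|J_0(e)-J_0^*(e)|\to0$ in probability. Fix $N$ so that this maximum exceeds $1/8$ with probability at most $\varepsilon/4$. By averaging, some fixed boundary word achieves the same bound.

Finally, choose $\sigma_0$ so that, with probability at least $1-\varepsilon/4$, the noise changes every $J_0(e)$ by at most $1/8$. Then $|D_0-D_0^*|\le1/2$ with probability at least $1-\varepsilon/2$, and Step 1 completes the proof. ∎

Corollary 1 follows by applying Theorem 2, with tolerance $\varepsilon/(2n)$, to the function constructed in the Appendix.

### E. Proof of Theorem 3

Take $T=\{t_1,\dots,t_n\}$, $K=3$ and all costs zero. List words that equal $1$ at the anchors and equal $x\in\{0,1\}^n$ on $T$, with multiplicities $M\mu(x)$. Take $\eta=1/(100Mw)$.

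We first make the energies of the $P_j$ exactly equal. Put $\theta_j=(w-|h*P_j|^2)/2$, and consider the quadratic form

$$|h*e|^2+2\sum_j\theta_j\sum_se_se_{s+d_j}.$$

By v), it equals $w$ at each $P_j$. By i) and ii), it differs from $|h*e|^2$ by a relative amount at most $M\eta$. It is therefore a positive Toeplitz form of finite range. By the Fejér–Riesz theorem, it is the output energy of another real finite-memory channel, which we now call $h$.

This channel satisfies the hypothesis of Lemma 2, and:

- (a) $|h*P_j|^2=w$ for all $j$;
- (b) every nonzero pattern has energy at least $0.8w$;
- (c) every pattern that is nonzero at all three anchors, other than the $\pm P_j$, has energy at least $w+1/2$.

Define $V$ and $m_0$ from Lemma 2 with $\Gamma'=\sqrt{w+1/4}$, and fix $m\ge m_0$. Only finitely many noise samples enter the $n+3$ windows, and all maximizers are almost surely unique. Put $q=\Phi(-\sqrt w/\sigma)$. At a cost of $o(q)$ in probability, we may assume that these samples satisfy $|W|^2\le w+1/4$. Then $J(e)\ge0$ implies $|h*e|^2\le w+1/4$.

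For $P\in\{\pm P_1,\dots,\pm P_M\}$, let $\mathcal G_P$ be the event that $P$ is compatible and $J(P)\ge0$. By (a), its probability is $2^{-w}q$.

*Three anchor errors imply some $\mathcal G_P$.* Consider the maximizer of $J_t$ for a core site $t$. Each of its non-edge clusters has $J\ge0$, since otherwise it could be deleted. Their sum thus has energy at most $w+1/4$, so by (b) there is at most one.

If the decision at $t$ is wrong, this cluster contains $t$ and lies in $V$. It could be replaced by any compatible pattern in $V$, so it equals the maximizer $e^*$ of $J$ on $V$. The pattern $e^*$ does not depend on $t$. If all three anchors are wrong, $e^*$ is nonzero at all three, and (c) gives $e^*=\pm P_j$.

*On $\mathcal G_P$, the errors in the core are those of $P$, up to probability $o(q)$.* Let $e\notin\{0,P\}$ be another compatible pattern. Then $P-e$ is a nonzero pattern. At the noise value $W=h*P$, property (b) gives

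$$2J(e)=w-|h*e|^2-|h*(P-e)|^2<0.$$

This noise value is the unique point of least norm in the half-space $J(P)\ge0$. Hence the set where both $J(P)\ge0$ and $J(e)\ge0$ is at distance greater than $\sqrt w$ from the origin, and it has probability $o(q)$.

There are finitely many such $e$ in the windows. So on $\mathcal G_P$, outside an event of probability $o(q)$, $P$ is the only nonzero compatible pattern with $J\ge0$. Every window then selects $P$ together with edge clusters. The same estimate shows that different events $\mathcal G_P$ overlap in probability $o(q)$.

Consequently, the probability of three anchor errors together with error indicators $x$ on $T$ is $(2^{1-w}M\mu(x)+o(1))\,q$. Dividing by the sum over $x$ proves the theorem. ∎

### F. Proof of Theorem 4

Put $e=(A-B)/2$. Fix the noise and one of the $9^\ell$ possible values of $e$ on the $2\ell$ sites next to $I$. These data determine a quadratic function $\tilde J$ on $\mathbb R^I$, which is strictly concave because $h\ne0$. The restriction of $e$ to $I$ maximizes $\tilde J$ among patterns compatible with the input on $I$.

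Suppose $e'\ne e''$ are such maximizers, possibly for different inputs, and that they have the same support. Then $(e'+e'')/2$ is a pattern compatible with both inputs. By strict concavity it has a larger value of $\tilde J$ than one of $e',e''$, a contradiction. So at most one maximizer has support $S$.

If the error set is $S$, the input on $S$ must therefore be one of at most $9^\ell$ words determined by the noise. Since the input is independent of the noise, (3) follows.

Taking logarithms and expectations in (3), the error indicators on $I$ have entropy at least $p|I|-\ell\log_29$. The entropy rate is thus at least $p$. It is also at most the binary entropy $H_2(p)$. The positive root of $H_2(p)=p$ is $0.7729\ldots$, which proves the last assertion. ∎

## V. Examples

We return to the kinds of distributions computed in [1, Section V].

### A. Error probability when the noise is i.i.d.

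Take $F\equiv1$ in Theorem 2. For all small $\sigma$, the detector is wrong with probability at least $1-\varepsilon$, and it reports these errors with reliability of order $\sigma^{-2}$. By Theorem 4, no untruncated detector with a stationary error process is this poor, on any channel.

Now let $\sigma\to\infty$ on the same channel. The term $\langle W,h*e\rangle$ dominates (1), so the decision becomes independent of the input and the error probability tends to $1/2$. Raising the SNR can thus raise the error probability from about $1/2$ to about $1$.

### B. Marginal distribution with unequal noise variances

In Theorem 1, let $\mu$ have mass $0.9$ at $-1$ and mass $0.1$ at $10$. The error probability is about $0.1$, and the errors are essentially the decisions with the highest reliability. Densities with any number of modes can be approximated in the same way.

### C. Joint distributions

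For $n\ge2$, let $\mu_+$ and $\mu_-$ be uniform on the vectors in $\{-1,1\}^n$ with product $+1$ and $-1$, respectively. Their $(n-1)$-dimensional marginals agree. Theorem 1 gives two systems whose $(n-1)$-dimensional distributions are arbitrarily close, while the probabilities of $n$ simultaneous errors approach $2^{1-n}$ and $0$. Lower-order distributions therefore give no uniform approximation to the $n$-dimensional formula of [1].

## VI. Conclusion

For i.i.d. uniform inputs, we identified the closure of the metric-difference distributions of the truncated MLM detector in two settings. With general Gaussian noise it contains every distribution. With white noise and a free choice of boundary word it consists of the stationary laws. In the standard white-noise setting, conditional error laws at high SNR are also unrestricted. A simplification of [1] that restricts the shape of these distributions must therefore restrict the class of systems, for example by bounding the memory.

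Our channels are far longer than those used in practice, and we have not tried to minimize their length. We do not know whether Theorem 2 holds with the all-ones boundary word, or whether $0.773$ in Theorem 4 can be replaced by $1/2$.

## Appendix

### Approximating a stationary process by a sliding-block function

This is a standard marker construction, in the style of [12]. Call $s$ a *marker* if $A_s=-1$ and the preceding $q$ symbols all equal $1$. Choose $q$ and then $L$ so that, with probability at least $1-\varepsilon/4$, the latest marker not after time $n$ lies in $[1-L,1]$. Choose a map of $q'$ uniform bits whose output is $\varepsilon/4$-close to $(V_0,\dots,V_{L+n-1})$.

At time $t$, define $F$ as follows. Find the latest marker $s\le t$ with $t-s<L+n$. Apply the map to $A_{s-q-q'},\dots,A_{s-q-1}$, and return entry $t-s$ of the result. Return $0$ if there is no such marker.

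The event that $s$ is the latest marker not after $n$ depends only on $A_{s-q},\dots,A_n$. It is therefore independent of the bits given to the map. For each $s\in[1-L,1]$, conditioned on this event, the values at times $1,\dots,n$ are $\varepsilon/4$-close to $(V_{1-s},\dots,V_{n-s})$. By stationarity, the unconditional values are $\varepsilon/2$-close to $(V_1,\dots,V_n)$.
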